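# Smaller extended formulations for the odd cycle polytope and a nearly matching worst-case lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a graph with $n$ vertices, $m$ edges and no isolated vertex, de Vries and Perscheid gave a linear extended formulation of the odd cycle polytope with $4mn+2n$ inequalities. We give one with at most $\frac23m(n+1)+n$ inequalities and another with $O(mn\log(n^2/m)/\log n)$ inequalities. The latter has size $O(n^3/\log n)$. Our main result shows that no polynomial saving is possible in the worst case, at any edge density. For every $\varepsilon>0$, all sufficiently large $n$ and all $m$ with $n\le m\le n^2$, some graph with at most $n$ vertices and at most $m$ edges requires $mn^{1-\varepsilon}$ inequalities in every linear extended formulation of its odd cycle polytope.

*Keywords:* Stable set, Odd cycle inequalities, Extended formulation, Extension complexity, Nonnegative rank

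## 1. Introduction

Throughout, $G=(V,E)$ is a simple graph with $n$ vertices, $m$ edges and no isolated vertex. The incidence vector of every stable set of $G$ satisfies

$$x_v\ge 0\qquad\forall v\in V, \tag{1}$$

$$x_u+x_v\le 1\qquad\forall uv\in E, \tag{2}$$

$$\sum_{v\in C}x_v\le\frac{|C|-1}{2}\qquad\forall\text{ odd cycles }C. \tag{3}$$

These inequalities define the *odd cycle polytope* $P^{OC}(G)$. An *extended formulation* of a polytope $P$ is a linear system whose solution set projects onto $P$. Its *size* is its number of inequalities, and $\operatorname{xc}(P)$ denotes the smallest possible size.

Yannakakis [16] proved $\operatorname{xc}(P^{OC}(G))=O(mn)$. De Vries and Perscheid [3, Theorem 4.4 and Remark 4.5] refined his construction to $2n^2$ variables and $4mn+2n$ inequalities. A formulation with $2mn+O(n^2)$ inequalities follows from the work of Lovász and Schrijver [11], since one round of their linear operator turns (1) and (2) into $P^{OC}(G)$. All these formulations have cubic size on dense graphs.

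The best published lower bound that we know of is $\Omega(n\log n)$, proved for certain bipartite graphs by Aprile et al. [1]. For the spanning tree polytope, whose classical formulations also have size $O(mn)$, Pelleriti and Pokutta [13] recently obtained a nearly cubic lower bound on complete graphs. That polytope has a coordinate for every edge, whereas $P^{OC}(G)$ has only $n$ coordinates.

We improve the upper bound and determine the worst case up to a factor $n^{o(1)}$. In Sections 2 and 3 we show

$$\operatorname{xc}(P^{OC}(G))\le \tfrac23m(n+1)+n\qquad\text{and}\qquad \operatorname{xc}(P^{OC}(G))=O\!\left(mn\,\frac{\log(n^2/m)}{\log n}\right).$$

Sections 4 and 5 contain the main result, Theorem 5.7: uniformly for $n\le m\le n^2$, the largest value of $\operatorname{xc}(P^{OC}(G))$ over graphs with at most $n$ vertices and at most $m$ edges is $mn^{1-o(1)}$. The graphs are obtained by a probabilistic construction.

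## 2. Potentials for odd cycles

As in the separation algorithm of Grötschel et al. [9], give each edge $uv$ the length $1-x_u-x_v$. Then (2) says that all lengths are nonnegative, and (3) says that every odd cycle has length at least $1$. The formulations in [3, 16] store an odd and an even distance for each pair of vertices. It suffices to store their difference.

**Lemma 2.1.** *Let $x\in\mathbb R^V$, let $H$ be a subgraph of $G$ and let $r\in V(H)$. Consider the system*

$$y_r=\tfrac12,\qquad |y_u+y_v|\le 1-x_u-x_v\quad\forall uv\in E(H).$$

*If it is solvable, then $x$ satisfies (3) for all odd cycles of $H$ through $r$. If $x\in P^{OC}(G)$, then it is solvable.*

*Proof.* Along an odd cycle starting at $r$, the alternating sum of the terms $y_u+y_v$ equals $2y_r=1$. Hence the cycle has length at least $1$.

Now let $x\in P^{OC}(G)$. Let $f_v$ be the minimum of $1$ and the lengths of all odd $r$-$v$-walks in $H$. Define $g_v$ in the same way with even walks. Then $g_r=0$. Also $f_r=1$, because every odd closed walk contains an odd cycle. Appending an edge $uv$ to a walk shows that $|f_u-g_v|$ and $|f_v-g_u|$ are at most $1-x_u-x_v$. Thus $y=(f-g)/2$ is a solution. $\square$

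## 3. Smaller extended formulations

### 3.1. Eliminating vertices

Number the vertices $1,\dots,n$ so that each $r$ has maximum degree in $G_r:=G[\{1,\dots,r\}]$. Such a numbering is found by repeatedly deleting a vertex of maximum degree. Introduce variables $y^r_v$ for $v<r$, and let $y^r_r$ be the constant $\frac12$. The polyhedron $Q(G)$ is given by (1) and

$$(x_u+y^r_u)+(x_v+y^r_v)\le 1\qquad\forall r\in V,\ uv\in E(G_r), \tag{4}$$

$$(x_u-y^r_u)+(x_v-y^r_v)\le 1\qquad\forall r\in V,\ uv\in E(G_r). \tag{5}$$

**Theorem 3.1.** *$Q(G)$ is an extended formulation of $P^{OC}(G)$ with $\binom{n+1}{2}$ variables and at most $\frac23m(n+1)+n$ inequalities.*

*Proof.* Adding (4) and (5) for $r=n$ gives (2). An odd cycle with largest vertex $r$ lies in $G_r$. By Lemma 2.1, the projection of $Q(G)$ is therefore $P^{OC}(G)$.

Put $m_r:=|E(G_r)|$. The numbering ensures $m_{r-1}\le(1-2/r)m_r$ for $r\ge2$. Consequently $m_r\le m\,\frac{r(r-1)}{n(n-1)}$, and summation gives $\sum_r m_r\le m(n+1)/3$. $\square$

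### 3.2. Dense graphs

For fixed $r$, both (4) and (5) are systems of edge inequalities, so they can be compressed along complete bipartite subgraphs. This device was used for edge inequalities in [1, 7]. The compression ratio below is that of Feder and Motwani [6].

**Theorem 3.2.** *We have $\operatorname{xc}(P^{OC}(G))=O(mn\log(n^2/m)/\log n)$. In particular, $\operatorname{xc}(P^{OC}(G))=O(n^3/\log n)$.*

*Proof.* Let $\delta:=m/n^2<\frac12$ and $h:=\lfloor \ln n/(2\ln(2e/\delta))\rfloor$. If $h=0$, the claim follows from Theorem 3.1. Otherwise $\delta\ge 2e/\sqrt n$ and $h\le\sqrt n$, so $s:=\lceil h/\delta\rceil$ satisfies $s\le 2h/\delta\le n$.

Partition $V$ into $\lceil n/s\rceil\le 2m/(nh)$ groups of size at most $s$. Each group has at most $(es/h)^h\le\sqrt n$ subsets of size at most $h$.

Consider one of the $2n$ systems in (4) and (5), and write it as $z_u+z_v\le1$ for $uv\in E(G_r)$. For every nonempty set $A\subseteq V(G_r)$ of at most $h$ vertices from one group, introduce a variable $t_A$ and the inequalities $z_u\le t_A$ for $u\in A$. Partition the neighborhood of each vertex $v$ in $G_r$ into such sets, using at most one set of size less than $h$ per group. Impose $z_v+t_A\le1$ for each set $A$ in this partition.

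The new system projects onto the old one. Its size is at most

$$\frac{2m}{h}+(n+h\sqrt n)\Big\lceil\frac ns\Big\rceil\le\frac{6m}{h}.$$

The total size is thus at most $12mn/h+n$. The last assertion follows from $m\log(n^2/m)=O(n^2)$. $\square$

### 3.3. Comparison

| Formulation | Inequalities |
|---|---|
| Yannakakis [16], as counted in [3] | $4mn+4m+2n$ |
| de Vries and Perscheid [3] | $4mn+2n$ |
| Lovász and Schrijver [11] | $2mn+O(n^2)$ |
| Theorem 3.1 | at most $\frac23m(n+1)+n$ |
| Theorem 3.2 | $O(mn\log(n^2/m)/\log n)$ |

**Remark 3.3.** The formulation from [11] already has $\binom{n+1}{2}$ variables and two inequalities for each pair of a vertex and an edge. The further factor $3$ in Theorem 3.1 comes from the elimination order. The bound of Theorem 3.2 is $o(mn)$ whenever $m=n^{2-o(1)}$.

## 4. An auxiliary game

The lower bound rests on a finite game with two sides. Its purpose is to make it hard to certify that one side has not won, even when the other side is completely known.

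**Definition 4.1.** A *game* consists of a finite set $U$ of *cells*, an integer $w\ge1$ and two families $\mathcal W_1,\mathcal W_2$ of subsets of $U$, such that every member of $\mathcal W_1$ meets every member of $\mathcal W_2$.

A *play* is a pair $z=(z_1,z_2)$ of disjoint subsets of $U$. It is *light* if $|z|:=|z_1|+|z_2|\le w$. Side $i$ *wins* if $z_i\in\mathcal W_i$, so at most one side wins. An *$i$-cylinder of order $d$* is a set of plays of the form

$$\{z: z_{3-i}=Z,\ z_i\cap T=J\}\qquad\text{with } Z\subseteq U,\ J\subseteq T\subseteq U,\ |T|\le d.$$

The game will be played on several copies of the following set system.

**Lemma 4.2.** *Fix an integer $M\ge5$ and let $q$ be a sufficiently large prime. Put $c:=q^M$ and $\tau:=\frac14M^2c\ln q$. On a set $R$ of $c^2$ points there are at most $q^{3M^2}$ subsets of size $c$, called blocks, and at most $q^{4M+2}$ subsets, called regions, with the following properties.*

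*(i) Every set of at most $2\tau$ points is disjoint from some block.*

*(ii) If a block $B$ is disjoint from a set $J$ of at most $q$ points, then some region contains $B$ and is disjoint from $J$.*

*Proof.* Let $R=\mathbb F_q^{2M}$. The number of $M$-dimensional affine subspaces, or *flats*, lies between $q^{M^2}$ and $q^{2M(M+1)}$. There are at most $q^{2M+1}$ affine hyperplanes. A point outside a flat lies in less than a $1/q$ fraction of the hyperplanes containing that flat. Hence flats and hyperplanes satisfy (ii).

Let $Z$ contain each point independently with probability $\beta:=3\tau/c^2$, and let $X$ count the flats disjoint from $Z$. As $q\to\infty$,

$$\mathbb EX\ge q^{M^2}(1-\beta)^c=q^{M^2/4-o(1)}.$$

Distinct flats share at most $c/q$ points, so

$$\mathbb EX^2\le \mathbb EX+(\mathbb EX)^2(1-\beta)^{-c/q}=(1+o(1))(\mathbb EX)^2.$$

By Chebyshev's inequality, both $X>0$ and $|Z|\ge2\tau$ hold with probability $1-o(1)$. Passing to a random subset of $Z$, we see that a uniformly random set of any given size at most $2\tau$ misses a flat with probability at least $\frac12$.

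Take $|R|+1\le q^{2M+1}$ independent random permutations of $R$. The blocks are the images of all flats, and the regions are the images of all hyperplanes. The counting bounds and (ii) hold. A fixed set violates (i) with probability at most $2^{-|R|-1}$, so a union bound proves (i) for some choice of permutations. $\square$

**Lemma 4.3.** *For every integer $\Lambda\ge1$ there are a game, a probability measure $\mu_0$ and a nonnegative measure $\nu_0$ of total mass at most $1$, both supported on light plays, with the following properties.*

*(i) Neither side wins a play in the support of $\mu_0$.*

*(ii) If an $i$-cylinder $C$ of order $\Lambda w$ contains no light play won by side $i$, then $\nu_0(C)\ge\Lambda\mu_0(C)$.*

*Proof.* **The game.** Orient the complete bipartite graph with classes $X_1,X_2$ of size $h$, and say that $a$ *beats* $b$ if the edge points from $a$ to $b$. We require that any set of at most $32\Lambda$ nodes of one class is beaten by a single node of the other class. As in Erdős' argument for tournaments [4], a random orientation fails with probability at most $2(h+1)^{32\Lambda}(1-2^{-32\Lambda})^h$. This is less than $1$ for large $h$.

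Put $M:=160h$ and apply Lemma 4.2 with $q$ large in terms of $\Lambda$ and $h$. Let $U$ be the disjoint union of copies $R_a$ of $R$, one for each node $a$, and let $w:=\lceil31\tau\rceil\le32\tau$. A set belongs to $\mathcal W_i$ if, for some $a\in X_i$,

- it meets every block of $R_a$, and
- it contains a block of $R_b$ for every $b$ that beats $a$.

Suppose two sets win for opposite sides by means of $a$ and $b$, where $b$ beats $a$. Then the first contains a block of $R_b$, and the second meets this block. So we have defined a game.

**The measures.** Put $\rho:=10M(\ln q)/c$. Under the measure $\pi_0$, every cell of $R_a$ with $a\in X_i$ belongs to $z_i$ with probability $\rho$ and otherwise to neither side, independently of all other cells. The expected value of $|z|$ is $2h\rho c^2=\tau/2$. Let $\mu_0$ be $\pi_0$ conditioned on $|z|\le\tau$. Markov's inequality gives $\mu_0\le2\pi_0$, and Lemma 4.2(i) gives (i).

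A *modification* of $\pi_0$ either replaces $\rho$ by $2\rho$ on one set $R_a$, or replaces $\rho$ by $0$ on one region of one set $R_a$. There are at most $q^{4M+3}$ modifications. Let $\nu_0$ be their average, restricted to light plays.

**The structure of $C$.** Let $C$ be as in (ii), given by $Z,J,T$. We may assume that it contains a play $z^0$ from the support of $\mu_0$. At most $32\Lambda$ nodes $b\in X_{3-i}$ satisfy $|T\cap R_b|>\tau$. Choose $a\in X_i$ that beats all of them. If $b$ beats $a$, then $|(T\cup z^0_1\cup z^0_2)\cap R_b|\le2\tau$. Hence $R_b$ has a block $B_b$ disjoint from $T\cup z^0_1\cup z^0_2$.

We claim that $R_a$ has a block $B$ with

$$B\cap J=\emptyset\qquad\text{and}\qquad|B\cap T|\ge c/2. \tag{6}$$

Suppose not. Then every block of $R_a$ that misses $J$ has more than $c/2$ points outside $T$. Sample $\lceil28\tau\rceil$ points of $R_a$ uniformly and independently, and discard those in $T$. The remaining points miss a given such block with probability at most $e^{-14\tau/c}=q^{-7M^2/2}$. So there is a set $D\subseteq R_a\setminus T$ with $|D|\le29\tau$ such that $D\cup J$ meets every block of $R_a$.

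Add $D$ and all the blocks $B_b$ to $z^0_i$. The added cells avoid $T$. They also avoid $Z=z^0_{3-i}$, which has no cell in $R_a$. The result is a play in $C$ won by side $i$, of size at most $\tau+29\tau+hc\le w$. This contradiction proves (6).

**Comparing the measures.** We find a modification $\pi$ with $\pi(C)\ge q^{5M}\pi_0(C)$. If $|J\cap R_a|>q$, double the probability on $R_a$. Since $\rho|T|=O(\ln^2q)$,

$$\frac{\pi(C)}{\pi_0(C)}\ge 2^q(1-2\rho)^{|T|}\ge q^{5M}.$$

If $|J\cap R_a|\le q$, Lemma 4.2(ii) gives a region that contains $B$ and avoids $J$. Set the probability to $0$ there. By (6),

$$\frac{\pi(C)}{\pi_0(C)}\ge(1-\rho)^{-c/2}\ge q^{5M}.$$

In both cases the expected size of a play under $\pi$, conditioned on $C$, is at most $|z^0|+2\rho hc^2\le2\tau$. Light plays therefore carry at least half of $\pi(C)$. It follows that

$$\nu_0(C)\ge\tfrac12q^{-4M-3}\pi(C)\ge\tfrac14q^{M-3}\mu_0(C)\ge\Lambda\mu_0(C).\qquad\square$$

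## 5. Graphs without small extended formulations

We construct a layered graph whose shortest odd cycles spell words, with each vertex seeing a short window of the word. A related encoding was used for conditional time lower bounds by Lincoln et al. [10]. The slack of a cycle will be governed by copies of the game.

We then apply the hyperplane separation bound, see Rothvoß [14]. The reduction from rectangles to cylinders follows the general approach of [2, 8]. Sunflowers have previously been used in such reductions in [12].

Fix integers $j\ge2$ and $1\le g\le j$, and put

$$\lambda:=3(2j+g),\qquad \ell:=3(2j+1),\qquad k:=2j+g-3,\qquad A:=\ell+1.$$

### 5.1. Windows and states

The elements of $\mathbb Z_\lambda$ are called *positions*. For $s\in\{0,1,2\}$ let

$$\Pi_s:=\{s(2j+g)+1,\dots,s(2j+g)+3j\}.$$

Any two of these intervals share $j-g$ positions, and the middle $j+2g$ positions of each lie in no other.

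A *window* is a set of $j$ consecutive positions of some $\Pi_s$. List the windows as $W_t$, $t\in\mathbb Z_\ell$, in the cyclic order of their first positions. Consecutive windows differ by a shift of $1$ or $g$, so $|W_t\cup W_{t+1}|\le j+g$. The windows containing a given position are consecutive in the list. Two positions, possibly equal, are *close* if both lie in some $W_t\cup W_{t+1}$.

A *segment* of $\Pi_s$ is a set of $j-1$ consecutive positions of $\Pi_s$. There are $2j+2$ of them, and the union of two consecutive ones is a window. The next lemma is a simple bramble argument in the sense of Seymour and Thomas [15].

**Lemma 5.1.** *For every set $K$ of fewer than $k$ positions there is an $s$ such that no segment of $\Pi_s$ is contained in $K$.*

*Proof.* Otherwise $K$ contains one segment from each of the three intervals. A segment meets at most one of the two other intervals. So at most one pair of these segments intersects, and it does so in at most $j-g$ positions. Hence $|K|\ge3(j-1)-(j-g)=k$. $\square$

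A *player* is a pair $(p,s)\in\mathbb Z_\lambda\times\{0,1,2\}$. Two players $(p,s)$ and $(p',s')$ are *opponents* if $s\ne s'$ and $p,p'$ are close. Every player has an opponent. Let $\Gamma$ be the number of unordered pairs of opponents, which depends only on $j$ and $g$. Apply Lemma 4.3 with $\Lambda:=96\lambda^2A\Gamma$, and put

$$\bar w:=\Gamma w,\qquad d:=96\lambda^2\bar w\le\Lambda w.$$

Each pair of opponents receives its own copy of the game, in which they take one side each. Let $\bar U$ be the set of cells of all copies. A *slot* is a pair $e=(u,i)\in\bar U\times\{1,2\}$. If side $i$ of the copy containing $u$ is taken by $(p,s)$, we say that $e$ *belongs to* the position $p(e):=p$. A *state* is a set $z$ of slots with at most one slot per cell. Equivalently, it consists of one play in each copy.

Define measures on states by

$$\mu:=\mu_0^{\otimes\Gamma},\qquad \nu:=\frac1\Gamma\sum_{i=1}^{\Gamma}\mu_0^{\otimes(i-1)}\otimes\nu_0\otimes\mu_0^{\otimes(\Gamma-i)}.$$

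Both are supported on states of size at most $\bar w$.

A player is *active* if it wins all its games. Let $v_{s,i}(z)=1$ if the $i$-th segment of $\Pi_s$ contains a position $p$ with $(p,s)$ active, and let $v_{s,i}(z)=0$ otherwise. Put

$$F(z):=1-\sum_{s=0}^{2}\Big(v_{s,1}(z)-\sum_{i=1}^{2j+1}|v_{s,i}(z)-v_{s,i+1}(z)|\Big). \tag{7}$$

Assign each absolute value to its window, and assign $\frac13-v_{s,1}$ to the first window of $\Pi_s$. This gives a decomposition $F=\sum_tF_t$ in which $|F_t|\le2$ and $F_t$ depends only on the slots belonging to positions in $W_t$.

**Lemma 5.2.** *(i) We have $0\le F\le A$ on all states, and $F=1$ on the support of $\mu$.*

*(ii) Let $K$ be a set of fewer than $k$ positions and $T$ a set of at most $d$ cells. Let $C$ consist of all states with prescribed values on the slots that belong to $K$ or whose cell is in $T$. If $F(z)>0$ for all $z\in C$ with $|z|\le\bar w$, then $\nu(C)\ge10A\mu(C)$.*

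*Proof.* (i) Call $\Pi_s$ *complete* if $v_{s,i}=1$ for all $i$. The bracket in (7) equals $1$ if $\Pi_s$ is complete and is at most $0$ otherwise. Any two of the three intervals are cyclically consecutive. If both were complete, the last segment of one and the first segment of the next would yield two active opponents, which is impossible. Thus $F\ge0$. Clearly $F\le1+\ell=A$. On the support of $\mu$ no player is active, so $F=1$ there.

(ii) Choose $s$ by Lemma 5.1. Call a side *open* if it is taken by a player $(p,s)$ with $p\notin K$. Every copy of the game has at most one open side. Partition $C$ according to the values on all sides that are not open. Each part $C'$ is a product over the copies. Its factor is a single play if the copy has no open side, and an $i$-cylinder of order $d$ if side $i$ is open.

Let $\mu(C')>0$. Then nobody wins any of the single plays. Suppose every cylinder factor contained a light play won by its open side. These plays would combine to a state $z\in C$ with $|z|\le\bar w$ whose active players are exactly the $(p,s)$ with $p\notin K$. Then $\Pi_s$ is complete and the other two brackets in (7) vanish. So $F(z)=0$, a contradiction.

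Hence Lemma 4.3(ii) applies to some factor, and $\nu(C')\ge(\Lambda/\Gamma)\mu(C')\ge10A\mu(C')$. Summing over the parts completes the proof. $\square$

### 5.2. The graph

From now on, everything defined so far is constant. Let $\sigma$ be a large power of $2$ and put $N:=\sigma^{11\lambda\bar w}$. Asymptotic notation refers to $\sigma\to\infty$, and all implied constants depend only on $j$ and $g$.

A *word* is a map $a:\mathbb Z_\lambda\to\mathbb F_N$. Identify the positions with distinct elements of $\mathbb F_N$, and call the evaluations of polynomials of degree less than $k$ *codewords*. There are $N^k$ codewords, and any two agree in fewer than $k$ positions.

We shall choose a set $S_{e,\alpha}\subseteq[\sigma^2]:=\{1,\dots,\sigma^2\}$ for every slot $e$ and every $\alpha\in\mathbb F_N$. Write $S_e(a):=S_{e,a(p(e))}$. A word is *valid* if $S_{(u,1)}(a)\cap S_{(u,2)}(a)=\emptyset$ for all cells $u$. A partial word is valid if this holds for all cells whose two slots belong to its domain.

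For $I\in[\sigma^2]^{\bar U}$ and a state $y$, define

$$z(a,I):=\{e=(u,i): I_u\in S_e(a)\},\qquad \chi_y(a,I):=\prod_{e=(u,i)\in y}\big(\sigma\mathbf 1[I_u\in S_e(a)]-1\big).$$

If $a$ is valid, then $z(a,I)$ is a state. A set of words is *$y$-separated* if any two of its members differ at $p(e)$ for every $e\in y$. Probabilities and averages over $I$ or over sets of words are uniform.

**Lemma 5.3.** *For large $\sigma$, the sets $S_{e,\alpha}$ can be chosen so that the following hold.*

*(i) There are $\Omega(N^k)$ valid codewords.*

*(ii) For all valid words $a$ and states $z$, we have $\Pr_I[z(a,I)=z]=(1+o(1))\sigma^{-|z|}$ uniformly.*

*(iii) If $y$ is a state with $1\le|y|\le\bar w+1$ and $Y$ is a $y$-separated set of at least $\sigma^{4\bar w+4}$ codewords, then*

$$\mathbb E_I\big|\mathbb E_{a\in Y}\chi_y(a,I)\big|\le2\sigma^{-|y|/4}.$$

*Proof.* Put every element into every set independently with probability $1/\sigma$. A word is valid with probability $(1-\sigma^{-2})^{\sigma^2|\bar U|}\ge4^{-|\bar U|}$. Hence at least a $4^{-|\bar U|}/2$ fraction of the codewords is valid with probability at least $4^{-|\bar U|}/2$. It suffices to show that (ii) and (iii) hold with probability $1-o(1)$.

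By Chernoff's bound, all $O(N)$ sets have size $\sigma\pm\sigma^{2/3}$ with probability $1-o(1)$. This implies (ii), because the $I_u$ are independent and the two sets of each cell are disjoint.

For (iii), fix $y$ and put $b:=\sigma^{2|y|}$. There are $2^b$ functions $\theta(I)$ with values $\pm1$ that depend only on the coordinates of $I$ at the cells of $y$. For each of them let

$$X_\theta(a):=\mathbb E_I[\theta(I)\chi_y(a,I)].$$

The random variables $\sigma\mathbf 1[t\in S_{e,\alpha}]-1$ are independent, and all their moments are nonnegative. Expanding the power shows that, for even $r$, the $r$-th moment of $X_\theta(a)$ is largest for $\theta\equiv1$. In that case

$$X_\theta(a)=\prod_{e\in y}\big(|S_e(a)|/\sigma-1\big).$$

The $r$-th central moment of the binomial variable $|S_e(a)|$ is $O(\sigma^{r/2})$ for constant $r$. Hence $\mathbb E X_\theta(a)^r=O(\sigma^{-r|y|/2})$ for every $\theta$.

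Call $a$ *bad for $\theta$* if $|X_\theta(a)|>\sigma^{-|y|/4}$. By Markov's inequality with a large constant $r$, this has probability at most $N^{-k-1}$. On a $y$-separated set these events are independent. So the probability that some $\theta$ has a $y$-separated set of $b$ bad codewords is at most

$$2^bN^{kb}N^{-(k+1)b}=o(1).$$

There are $O(1)$ states $y$, so we may assume that this happens for none of them.

Given $Y$, let $\theta(I)$ be the sign of $\sum_{a\in Y}\chi_y(a,I)$, taking $+1$ at zero. Since $|X_\theta|\le\sigma^{|y|}$,

$$\mathbb E_I\Big|\sum_{a\in Y}\chi_y(a,I)\Big|=\sum_{a\in Y}X_\theta(a)\le\sigma^{-|y|/4}|Y|+\sigma^{3|y|}\le2\sigma^{-|y|/4}|Y|.\qquad\square$$

Fix such sets. The graph $G_\sigma$ has a layer for each $t\in\mathbb Z_\ell$, whose vertices are the maps $W_t\to\mathbb F_N$. For every valid partial word on $W_t\cup W_{t+1}$, join its restrictions to $W_t$ and $W_{t+1}$ by an edge. Finally delete all isolated vertices. Then $G_\sigma$ has at most $\ell N^j$ vertices and at most $\ell N^{j+g}$ edges.

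Let $\Phi$ be the matrix with entries $\Phi(a,I):=F(z(a,I))$, where $a$ ranges over the valid codewords.

**Lemma 5.4.** *The matrix $\Phi$ is a sum of at most $\operatorname{xc}(P^{OC}(G_\sigma))+1$ nonnegative matrices of rank one.*

*Proof.* Every edge changes the layer by $\pm1$ modulo the odd number $\ell$. Hence every odd cycle has length at least $\ell$, and a cycle of length $\ell$ visits the layers in cyclic order. Its vertices combine to a single word, because the windows containing a position are consecutive. This word is valid, because the two slots of any cell belong to close positions. Conversely, every valid word $a$ gives such a cycle $C_a$.

Put $\delta:=1/(2\ell(\ell+2))$. A vertex $v$ of layer $t$ and a vector $I$ determine all slots on which $F_t$ depends. Denote the resulting value by $F_t(v,I)$, and define

$$x^I_v:=\frac{\ell-1}{2\ell}-\delta F_t(v,I).$$

Then $0\le x^I_v\le\frac12-\frac1{2(\ell+2)}$. This gives (1), (2), and (3) for all odd cycles of length at least $\ell+2$. The slack of $x^I$ in the inequality of $C_a$ is $\delta F(z(a,I))\ge0$. Thus $x^I\in P^{OC}(G_\sigma)$, and $\delta\Phi$ is a matrix of slacks.

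The claim now follows by Yannakakis' argument [16]. By Farkas' lemma, the slack of a valid inequality is a nonnegative combination of the constant $1$ and the slacks of an extended formulation. Evaluating these combinations at lifts of the points $x^I$ gives the decomposition. $\square$

### 5.3. Sunflowers

Give each state the weight

$$\omega(z):=\sigma^{|z|}\Big(\mu(z)-\frac{\nu(z)}{5A}\Big)-\frac1{5A}. \tag{8}$$

Note that $\omega\le\sigma^{\bar w}$. By Lemmas 5.2(i) and 5.3(ii), every valid codeword $a$ satisfies

$$\mathbb E_I\big[\omega(z(a,I))\,\Phi(a,I)\big]\ge1-\tfrac15-\tfrac15-o(1)\ge\tfrac12. \tag{9}$$

Put $\Delta:=\sigma^{5\bar w+5}$. A *sunflower* is a set of $\Delta$ valid codewords that, at each position, are either all equal or pairwise different. We use the lemma of Erdős and Rado [5]: among more than $\lambda!(\Delta-1)^\lambda$ sets of size $\lambda$, there are $\Delta$ whose pairwise intersections all coincide. Applied to the sets $\{(p,a(p)):p\in\mathbb Z_\lambda\}$, it shows that any set of valid codewords splits into sunflowers and at most $\lambda!\Delta^\lambda$ remaining words.

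**Lemma 5.5.** *Let $\mathcal S$ be a sunflower. For all but an $O(\sigma^{-d/8})$ fraction of the vectors $I$, the following holds: if $\Phi(a,I)>0$ for all $a\in\mathcal S$, then $\sum_{a\in\mathcal S}\omega(z(a,I))\le0$.*

*Proof.* Let $K$ be the set of positions at which the words of $\mathcal S$ agree. Then $|K|<k$. Call a slot *free* if it belongs to a position outside $K$.

**Removing correlations.** Given $I$ and a set $T$ of cells, partition $\mathcal S$ into *$T$-classes* according to the restriction of $z(a,I)$ to the cells of $T$. A class is *large* if it has at least $\sigma^{4\bar w+4}$ members. A state $y$ is *$T$-admissible* if $|y|\le\bar w+1$ and all its slots are free and have their cells outside $T$.

Start with $T=\emptyset$. As long as there are a large class $Y$ and a nonempty admissible $y$ with

$$|\mathbb E_{a\in Y}\chi_y(a,I)|>\sigma^{-|y|/8}, \tag{10}$$

add the cells of $y$ to $T$.

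Record for each step the state $y$ and the restriction that defines $Y$. There are $O(1)$ possible records. For a fixed record, the class $Y$ of a step and the events (10) of all earlier steps depend only on the coordinates of $I$ in the current set $T$. The cells of $y$ lie outside $T$, and $Y$ is $y$-separated. Conditioned on the coordinates in $T$, Lemma 5.3(iii) and Markov's inequality therefore bound the probability of the step by $2\sigma^{-|y|/8}$.

Multiplying these bounds and summing over the records, we find that the process ends with $|T|>d$ with probability $O(\sigma^{-d/8})$. Fix an $I$ for which it ends with $|T|\le d$, and assume $\Phi(a,I)>0$ on $\mathcal S$.

**Large classes.** Let $Y$ be a large class of the final partition. Since (10) now fails, for every admissible $y$ we have

$$\Pr_{a\in Y}[y\subseteq z(a,I)]=\sigma^{-|y|}\sum_{y'\subseteq y}\mathbb E_{a\in Y}\chi_{y'}(a,I)=\big(1+O(\sigma^{-1/8})\big)\sigma^{-|y|}. \tag{11}$$

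The states $z(a,I)$ with $a\in Y$ agree on all slots that belong to $K$ or whose cell is in $T$. Let $C$ be the set of all states with these common values, and let $z^*$ be the set of those prescribed slots that are present.

Take $z\in C$ with $|z|\le\bar w$ and put $y:=z\setminus z^*$. If $a\in Y$ satisfies $y\subseteq z(a,I)$ but $z(a,I)\ne z$, then $z(a,I)$ contains one of $O(1)$ admissible states of size $|y|+1$. Applying (11) to $y$ and to these states gives

$$\Pr_{a\in Y}[z(a,I)=z]=(1+o(1))\,\sigma^{|z^*|-|z|}.$$

In particular every such $z$ occurs, so $F(z)>0$. Lemma 5.2(ii) yields $\nu(C)\ge10A\mu(C)$. The first term of (8), summed over $Y$, is therefore

$$\sigma^{|z^*|}|Y|\Big((1+o(1))\mu(C)-(1+o(1))\frac{\nu(C)}{5A}\Big)\le0.$$

**Small classes.** There are $O(1)$ classes. The small ones thus contribute at most $O(\sigma^{4\bar w+4}\sigma^{\bar w})=o(\Delta)$ through the first term of (8). The second term contributes $-\Delta/(5A)$ in total, so the whole sum is negative for large $\sigma$. $\square$

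### 5.4. The lower bound

**Lemma 5.6.** *We have $\operatorname{xc}(P^{OC}(G_\sigma))=\Omega(N^{2j+g-4})$.*

*Proof.* For a matrix $\Psi$ with the same index sets as $\Phi$, put

$$L(\Psi):=\sum_a\mathbb E_I\big[\omega(z(a,I))\,\Psi(a,I)\big].$$

By (9) and Lemma 5.3(i), $L(\Phi)=\Omega(N^k)$.

Let $\Psi$ be the indicator matrix of a rectangle on which $\Phi$ is positive. Split its rows into sunflowers and at most $\lambda!\Delta^\lambda$ remaining words. By Lemma 5.5 and $\omega\le\sigma^{\bar w}$, the sunflowers together contribute at most

$$O(N^k\sigma^{\bar w}\sigma^{-d/8})=O(1)$$

to $L(\Psi)$. Here we used $k\le\lambda$ and $d/8=12\lambda^2\bar w$. The remaining words contribute at most $O(\Delta^\lambda\sigma^{\bar w})=O(N)$. Hence $L(\Psi)\le O(N)$.

Every rank-one summand in Lemma 5.4 has entries at most $A$. It can thus be written as $A\,\alpha(a)\beta(I)$ with $\alpha,\beta$ taking values in $[0,1]$. Moreover,

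$$\alpha(a)\beta(I)=\int_0^1\!\!\int_0^1\mathbf 1[\alpha(a)>s]\,\mathbf 1[\beta(I)>t]\,ds\,dt$$

is an average of indicator matrices of rectangles on which $\Phi$ is positive. So $L$ is at most $O(N)$ on each summand, and there must be $\Omega(N^{k-1})$ summands. $\square$

**Theorem 5.7.** *For every $\varepsilon>0$ there is an $n_0$ with the following property. For all $n\ge n_0$ and $n\le m\le n^2$, there is a graph $G$ without isolated vertices, with at most $n$ vertices and at most $m$ edges, such that*

$$\operatorname{xc}(P^{OC}(G))\ge mn^{1-\varepsilon}.$$

*Proof.* Choose $j\ge2$ with $7/(j+1)<\varepsilon$. Write $m=n^{1+\gamma}$ with $0\le\gamma\le1$, and let $g:=\max\{1,\lceil\gamma j\rceil\}$. Then $1\le g\le j$ and $\gamma j\le g\le\gamma j+1$. Only finitely many values of $g$ occur, so all constants can be chosen to depend on $\varepsilon$ alone.

Let $\sigma$ be the largest power of $2$ with $\ell N\le n^{1/(j+1)}$. Then $N=\Omega(n^{1/(j+1)})$. The graph $G_\sigma$ has at most $n$ vertices and at most $n^{(j+g)/(j+1)}\le m$ edges. Finally,

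$$\frac{2j+g-4}{j+1}\ge2+\gamma-\frac7{j+1}.$$

Lemma 5.6 gives $\operatorname{xc}(P^{OC}(G_\sigma))=\Omega(mn^{1-7/(j+1)})$, which exceeds $mn^{1-\varepsilon}$ for large $n$. $\square$

## 6. Conclusion

The leading term $4mn$ of the formulation in [3] can be reduced by a factor of six for every graph without isolated vertices, and by a factor of order $\log n$ when $m=\Omega(n^2)$. In the worst case, no linear formulation saves a fixed power of $n$, at any edge density. The exact order of the remaining factor $n^{o(1)}$ is open. Our results concern size only, and we have not measured the running times of the new formulations.
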